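# A Perfect Student Is Not a Solver

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose a model correctly labels every instance that an efficient data generator can produce. Can it be used to solve an NP-hard problem? Yehuda, Gabel and Schuster showed that the generated sub-problem is not NP-hard unless NP = coNP, but their argument covers only reductions that stay inside the generator's range. Under the same assumption, we also rule out adaptive reductions that make polynomially many queries inside the range and logarithmically many outside it. This shows that the bounded truth-table form of the Even–Selman–Yacobi conjecture is equivalent to NP ≠ coNP. Assuming coNP ⊄ NP/poly, we further show that subexponentially many solver-labeled instances do not make the sub-problem NP-hard under logarithmic-query reductions. Both assumptions are necessary, and no relativizing proof from NP ≠ coNP can improve the logarithmic bound.

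## 1 Introduction

Exact solvers are too slow to label large training sets for NP-hard problems, so training data is often produced by generators that know each label by construction. Yehuda, Gabel and Schuster (2020) identified a basic limit of this approach. A generator's random bits certify the label it outputs, whether positive or negative. Hence, unless NP = coNP, no efficient generator covers an NP-hard problem, and the part it covers is not NP-hard.

The second conclusion depends on the type of reduction. A trained model answers every query, including queries the generator could never have produced. An algorithm can run the model on rewritten inputs, take a vote, or use one answer to choose the next query. Answers outside the generator's range have no certificates, so the argument does not apply to them. As Section 2 shows, the freedom to ask such queries can be useful.

Whether unrestricted queries can make the sub-problem NP-hard is the subject of a conjecture of Even, Selman and Yacobi (1984). Hughes et al. (2015) studied the case of a constant number of nonadaptive queries. They derived it from NP ≠ coNP for length-increasing reductions, and needed a stronger hypothesis without that restriction.

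**Our Contributions.** We prove the following.

1. If NP ≠ coNP, then for every efficient sampler there is a classifier, correct on its whole range, with which no polynomial-time algorithm decides SAT using $O(\log n)$ queries outside the range. Queries may be adaptive and of any length, and queries inside the range are free. Monotone reductions and voting schemes fail with any polynomial number of queries (Theorem 2).
2. If coNP ⊄ NP/poly, the classifier can also be correct on any prescribed set of $2^{n^{o(1)}}$ further instances, and still not be NP-hard under adaptive reductions with $O(\log n)$ queries in total (Theorem 7).
3. Each assumption is equivalent to its conclusion. Relative to an oracle, NP ≠ coNP holds but the first conclusion fails just above $O(\log n)$ queries (Theorem 9).

The results of Yehuda et al. stated above follow from the case of zero outside queries in the first item.

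## 2 Case Study: Querying Outside the Range

The following example is the classical link between unique witnesses and promise problems (Even et al., 1984; Grollmann and Selman, 1988), phrased for data generators.

Let $J \in \mathrm{UP}$, so that every $x\in J$ has exactly one witness. Let $\chi_{x,i}$ be a formula that is satisfiable exactly when $x$ has a witness whose $i$-th bit is 1. A generator for SAT draws $x,w,i$ at random. If $w$ is a witness for $x$, it outputs $\chi_{x,i}$ with label $w_i$. Uniqueness makes this label correct.

Take any model that is correct on all these formulas. On input $x$, query it on every $\chi_{x,i}$, and accept if the answers spell a witness for $x$. If $x\in J$, all queries lie in the range and we recover the witness. If $x\notin J$, the answers may be arbitrary, but we reject regardless.

So if NP = UP, an efficiently generated sub-problem is NP-hard under Turing reductions. This equality is not known to imply NP = coNP. Short certificates for both labels therefore do not settle the question, and we must account for the outside queries.

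## 3 Inherent Weakness of Generated Sub-Problems

We identify a language with its characteristic function. A *classifier* is any function $h:\{0,1\}^*\to\{0,1\}$. Malformed strings count as unsatisfiable formulas.

**Definition 3.1 (Sampler).** An *efficient sampler* for $L$ is a randomized polynomial-time algorithm $S$ that, on input $1^n$, outputs either a pair $(w,L(w))$ with $|w|=n$ or a failure symbol. Its *range* $R(S)$ is the set of all $w$ that it outputs with positive probability. A *seeded sampler* also receives an arbitrary polynomial-length string depending only on $n$, such as a solver-labeled seed set.

This includes the samplers of Yehuda et al.

**Definition 3.2 (Labeling).** A *labeling* is a partial function $\sigma$ from strings to $\{0,1\}$. A *completion* of $\sigma$ is a classifier that extends it. The labeling is *certifiable* if $\sigma^{-1}(0)$ and $\sigma^{-1}(1)$ are both in NP.

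The restriction of $L$ to the range of an efficient sampler is certifiable, with the random bits as witnesses. For a seeded sampler, the two sets are in NP/poly.

**Definition 3.3 (Reduction).** A *reduction* is a deterministic oracle machine $M$ with a polynomial time bound that holds for every oracle. It is:

- *logarithmic* if it makes $O(\log n)$ queries in total, with a bound independent of the oracle;
- *monotone* if changing oracle values from 0 to 1 never turns acceptance into rejection;
- *read-once* if it computes, without the oracle, a branching program that queries no string twice on a path, and then evaluates this program on the oracle.

Read-once reductions include majority, parity, and votes with polynomially bounded integer weights of either sign, over polynomially many queries.

### 3.1 Few Outside Queries Do Not Help

We first consider a single reduction that works with every completion.

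**Lemma 1.** *Let $\sigma$ be certifiable, and let the reduction $M$ decide a language $J$ with every completion of $\sigma$.*

*(a) Let $q(x)$ be an integer computable in polynomial time. Suppose that, with every completion, $M$ on input $x$ makes at most $q(x)$ distinct queries outside $\operatorname{dom}\sigma$. Then the complement of $J$ is accepted in nondeterministic time $2^{q(x)}\operatorname{poly}(|x|)$.*

*(b) If $M$ is monotone or read-once, then $J\in\mathrm{coNP}$.*

*Proof.* (a) Simulate $M$ on $x$. At each new query $y$, nondeterministically choose one of two actions:

- guess a bit $b$ and a witness that $\sigma(y)=b$, verify it, and answer $b$;
- *split*, that is, explore both answers in turn.

A repeated query receives its earlier answer on that branch. Abort if a branch splits more than $q(x)$ times, and accept if $M$ rejects on every branch. The running time is as claimed.

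Every completion follows one of the explored branches, so acceptance implies $x\notin J$. Conversely, let $x\notin J$, and split exactly on the queries outside $\operatorname{dom}\sigma$. Each branch is then the run of $M$ with some completion. It therefore has at most $q(x)$ splits and rejects.

(b) Suppose $M$ is monotone. Guess a polynomial-size set $Z\subseteq\sigma^{-1}(0)$ with witnesses. Accept if $M$ rejects $x$ with the oracle that is 0 exactly on $Z$. This oracle is pointwise at least every completion, so acceptance implies $x\notin J$. If $x\notin J$, a successful choice of $Z$ is the set of queries answered 0 in the run with the largest completion.

Suppose $M$ is read-once. Guess the $\sigma$-labels of some queries in the branching program, with witnesses, and delete the edges that contradict them. Accept if no accepting path remains. The path of any completion survives, so acceptance implies $x\notin J$. If we guess all the defined labels, then every surviving path is followed by some completion, because it repeats no query. For $x\notin J$, no such path accepts. ∎

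Lemma 1 leaves open that every completion is NP-hard through its own reduction. We exclude this by finite extension, a method that Grollmann and Selman (1988) used for promise problems. It applies here because adding finitely many labels preserves certifiability.

**Theorem 2.** *Assume $\mathrm{NP}\ne\mathrm{coNP}$. For every language $L$ and every efficient sampler $S$ for $L$, there is a classifier $h$ such that:*

1. *$h$ agrees with $L$ on $R(S)$, and on all but finitely many strings of $R(S')$ for every efficient sampler $S'$ for $L$.*
2. *For every such $S'$, no reduction decides SAT with oracle $h$ while making $O(\log n)$ distinct queries outside $R(S')$.*
3. *No monotone or read-once reduction decides SAT with oracle $h$.*

*If $\mathrm{NP}=\mathrm{coNP}$, the conclusion fails for $L=\mathrm{SAT}$.*

*Proof.* List all triples $(M,S',c)$, where $M$ is a reduction, $S'$ is an efficient sampler for $L$, and $c\in\mathbb N$. We build an increasing sequence of certifiable labelings $\sigma_i$, each disagreeing with $L$ on a finite set $F_i$. Let $\sigma_0$ be $L$ restricted to $R(S)$.

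At stage $i$, take the $i$-th triple. Extend $\sigma_{i-1}$ to $\tau$ by giving the unlabeled strings of $R(S')$ their true labels. The labeling $\tau$ is certifiable, since
$$\tau^{-1}(b)=\sigma_{i-1}^{-1}(b)\ \cup\ \bigl(\{w\in R(S'):L(w)=b\}\setminus F_{i-1}\bigr).$$

We now select one run of $M$ with some completion of $\tau$.

- If some such run decides SAT incorrectly, select it.
- Otherwise $M$ decides SAT with every completion of $\tau$. By Lemma 1 and $\mathrm{NP}\neq\mathrm{coNP}$, it is neither monotone nor read-once. For the same reason, some run on some input $x$ makes more than $c\lceil\log(|x|+2)\rceil$ distinct queries outside $\operatorname{dom}\tau\supseteq R(S')$. Select that run.

Obtain $\sigma_i$ by adding the finitely many oracle answers of the selected run to $\tau$. This preserves both invariants.

Let $h$ be a completion of $\bigcup_i\sigma_i$. It extends $\sigma_0$, and its errors on the range of the sampler of stage $i$ lie in $F_{i-1}$. This proves item 1. Every selected run is also a run with oracle $h$. So if $M^h$ decides SAT, the second case occurred at every stage involving $M$. Items 2 and 3 follow.

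If NP = coNP, a sampler can guess a formula, its label, and a certificate for the label. Its range contains every string, so item 1 forces $h=\mathrm{SAT}$, and item 2 fails. ∎

A *separator* of disjoint sets $A,B$ is a set that contains $A$ and avoids $B$. The bounded truth-table Even–Selman–Yacobi conjecture says that every pair of disjoint NP sets has a separator that is not NP-hard under reductions with constantly many nonadaptive queries.

**Corollary 3.** *The bounded truth-table Even–Selman–Yacobi conjecture is equivalent to $\mathrm{NP}\ne\mathrm{coNP}$. So is its extension to $O(\log n)$ adaptive queries.*

*Proof.* Given disjoint $A,B\in\mathrm{NP}$, guessing a string and a witness gives an efficient sampler for $L=A$ with range $A\cup B$. If NP ≠ coNP, Theorem 2 provides the separator. If NP = coNP, then SAT and its complement form a pair whose only separator is SAT. ∎

A stronger assumption gives a linear bound. The one below is the nondeterministic exponential time hypothesis (see Carmosino et al., 2016).

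**Corollary 4.** *Suppose that, for a rational $\delta>0$, unsatisfiability of 3-CNF formulas with $v$ variables has no nondeterministic algorithm running in time $2^{\delta v}\operatorname{poly}(n)$. Then some $h$ satisfies item 1 of Theorem 2, and no reduction decides 3-SAT with oracle $h$ using at most $\delta v$ queries outside the range of an efficient sampler for $L$.*

*Proof.* Repeat the construction for 3-SAT, using Lemma 1(a) with $q=\lfloor\delta v\rfloor$. ∎

### 3.2 Solver-Labeled Instances Do Not Close the Gap

We now add a large, arbitrary set of instances labeled by an exact solver. These labels need not have certificates, and there are too many to supply as advice.

The usual approach packs many formulas into one input and summarizes the relevant queries in less than one bit per formula (Fortnow and Santhanam, 2011; Buhrman and Hitchcock, 2008). It does not apply directly. The query tree in Lemma 1 can have more nodes than the input has bits. A single path has a short summary, but we cannot certify that its answers are consistent with the sampler.

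Instead, we compare the distribution of summaries over all paths with the part of it that the sampler can refute. The comparison uses the following lemma, proved in the Appendix by minimax and standard interactive proofs.

**Lemma 5.** *Assume $\mathrm{coNP}\not\subseteq\mathrm{NP/poly}$, and let $p$ be a positive polynomial. For infinitely many $n$ there are distributions $D_0$ on unsatisfiable formulas and $D_1$ on satisfiable formulas of length $n$ such that*
$$\mathbb E_{D_0}F\le\mathbb E_{D_1}F+1/p(n)$$
*for every function $F$ of either of the following forms.*

*(A) $F(x)=\min\{|Y_x|/T,\,1\}$. Here $Y_x=\{r:C(x,r)\text{ accepts}\}$ for a nondeterministic circuit $C$ of size at most $p(n)$, and $T\le2^{p(n)}$ is a positive integer.*

*(B) $F(x)=1-\sum_s\min\{P_x(s),\Lambda P'(s)\}$. Here the distributions $P_x$ (given $x$) and $P'$ are sampled by circuits of size at most $p(n)$, and $\Lambda\le p(n)$ is a positive integer.*

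**Lemma 6.** *Assume $\mathrm{coNP}\not\subseteq\mathrm{NP/poly}$. For every logarithmic reduction $M$ there is $\varepsilon>0$ with the following property. Let $\sigma$ and $e$ be labelings that agree wherever both are defined. Suppose that $\sigma^{-1}(0),\sigma^{-1}(1)\in\mathrm{NP/poly}$, and that $e$ labels at most $2^{m^\varepsilon}$ strings of length at most $m$, for all large $m$. Then $M$ fails to decide SAT with some completion of $\sigma\cup e$.*

*Proof.* We run $M$ on conjunctions $X$ of $n$ formulas of length $n$, with their variables renamed apart. By remembering answers and adding dummy queries, we may assume that $M$ always makes exactly $k=O(\log n)$ distinct queries on these inputs. They have length at most $n^d$, where $d$ depends only on $M$. Set $\varepsilon=1/(2d)$ and $K=2^k$, and note that $K$ is polynomially bounded. For large $n$, the set $E_n$ of strings in $\operatorname{dom}e$ of length at most $n^d$ has size at most $2^{\sqrt n}$.

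Suppose that $M$ decides SAT with every completion of $\sigma\cup e$, and fix one completion $h_0$. Take a large $n$ and distributions $D_0,D_1$ from Lemma 5. We choose the polynomial $p$ so that $p(n)\ge20K^2$ and $p$ bounds the sizes of the circuits and parameters used below. These size bounds do not depend on $D_0$ or $D_1$. Write $\eta=1/p(n)$.

*Step 1: summaries of paths.* Draw $g$ from an efficient universal hash family mapping strings of length at most $n^d$ to $\lceil2\sqrt n\rceil$ bits. A *path* is an answer sequence $a\in\{0,1\}^k$. On input $X$, it determines queries $y_1,\dots,y_k$ and an output bit $o$. Its *summary* is
$$s(X,a)=(a,\ g(y_1),\dots,g(y_k),\ o),$$
which has $O(\sqrt n\log n)$ bits.

A summary is *safe* if $o=1$ and there are no $i$ and $y\in E_n$ with $g(y)=g(y_i)$ and $e(y)\ne a_i$. For fixed $g$, this depends only on the summary. We will never need to compute it. A path is *refuted* on $X$ if $\sigma(y_i)=1-a_i$ for some $i$. Refutation is recognized by a polynomial-size nondeterministic circuit.

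We record two facts.

- If $X$ is unsatisfiable, every path with a safe summary is refuted. Otherwise the path contradicts neither $e$ nor $\sigma$, so some completion makes $M$ accept $X$.
- The *true path*, the one taken with oracle $h_0$, is never refuted. If $X$ is satisfiable, its summary is safe unless some query collides with a different string of $E_n$. This has probability at most $k2^{-\sqrt n}=o(1)$ over $g$.

*Step 2: choosing an insensitive position.* Draw $2n$ formulas $x_i^0,x_i^1$, for $1\le i\le n$, independently from $D_1$. For uniform $u\in\{0,1\}^n$, let $\Sigma$ be the summary of the true path on $\bigwedge_i x_i^{u_i}$. For any fixed formulas and $g$, independence of the bits of $u$ gives
$$\sum_j I(u_j;\Sigma)\le H(\Sigma)=O(\sqrt n\log n).$$
By Pinsker's inequality, the total variation distance between the laws of $\Sigma$ given $u_j=0$ and given $u_j=1$ is at most $\sqrt{2I(u_j;\Sigma)}$. Its average over $j$ is therefore $o(1)$.

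Given a position $j$, let $X_u(x)$ be the conjunction with $x$ in position $j$ and $x_i^{u_i}$ in each position $i\neq j$. Let $Q_x$ be the law of the summary of its true path, for uniform $u$. By averaging, we can fix $j$, $g$, and all formulas except $x_j^1$ so that, with $z=x_j^0$,
$$\mathbb E_{x\sim D_1}\bigl[\operatorname{TV}(Q_x,Q_z)+Q_x(\text{unsafe})\bigr]\le\tfrac1{10}.\tag{1}$$

*Step 3: a gap between $D_0$ and $D_1$.* For uniform independent $u$ and $a$, define
$$P_x(s)=\Pr[s(X_u(x),a)=s],$$
$$R_x(s)=\Pr[s(X_u(x),a)=s\text{ and }a\text{ is refuted on }X_u(x)].$$
A uniform path is the true path with probability $1/K$. Hence, for every $x$,
$$P_x(s)-R_x(s)\ge Q_x(s)/K.\tag{2}$$
Put $W(s)=8K\,P_z(s)$, so that $\sum_sW(s)=8K$. Define
$$f_s(x)=\min\{P_x(s),W(s)\},\qquad r_s(x)=\min\{R_x(s),W(s)\},$$
$$G(x)=\sum_{s\text{ safe}}\bigl(f_s(x)-r_s(x)\bigr).$$
Every term of $G$ is nonnegative. If $x$ is unsatisfiable then so is $X_u(x)$, and Step 1 gives $G(x)=0$.

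For satisfiable $x$, call $s$ *good* if it is safe, $P_x(s)\le4Q_x(s)$, and $Q_x(s)\le2Q_z(s)$. Under $Q_x$, the second condition fails with probability at most $1/4$, and the third with probability at most $2\operatorname{TV}(Q_x,Q_z)$. By (1), the expected $Q_x$-mass of good summaries for $x\sim D_1$ is at least $1-\frac14-\frac15>\frac12$.

For good $s$, inequality (2) applied to $z$ gives $P_x(s)\le8Q_z(s)\le W(s)$. Thus $f_s(x)-r_s(x)=P_x(s)-R_x(s)\ge Q_x(s)/K$. Writing $\Delta F=\mathbb E_{D_1}F-\mathbb E_{D_0}F$, we obtain
$$\Delta G\ge\frac1{2K}.\tag{3}$$

*Step 4: the gap is impossible.* When $W(s)>0$, both $f_s/W(s)$ and $r_s/W(s)$ have form (A). They count pairs $(u,a)$, with $T=2^{n+k}W(s)$. When $W(s)=0$, both $f_s$ and $r_s$ vanish. The function $1-\sum_sf_s$ has form (B), with $P'=P_z$ and $\Lambda=8K$. Lemma 5 therefore gives
$$\Delta f_s\ge-\eta W(s),\qquad \Delta r_s\ge-\eta W(s),\qquad \sum_s\Delta f_s\le\eta.$$
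It follows that
$$\Delta G=\sum_s\Delta f_s-\sum_{s\text{ unsafe}}\Delta f_s-\sum_{s\text{ safe}}\Delta r_s\le\eta(1+8K)\le\frac9{20K},$$
contradicting (3). ∎

**Theorem 7.** *Assume $\mathrm{coNP}\not\subseteq\mathrm{NP/poly}$. Let $S$ be a seeded sampler for a language $L$. Let $E$ be any set with at most $2^{m^{o(1)}}$ strings of length at most $m$. Then some classifier agrees with $L$ on $R(S)\cup E$ and is not NP-hard under logarithmic reductions.*

*If $\mathrm{coNP}\subseteq\mathrm{NP/poly}$, the conclusion fails for $L=\mathrm{SAT}$.*

*Proof.* Let $\sigma$ and $e_0$ be the restrictions of $L$ to $R(S)$ and to $E$. List the logarithmic reductions $M_1,M_2,\dots$. By Lemma 6, $M_i$ errs on some input with some completion of $\sigma\cup e_{i-1}$. Add the answers of that run to $e_{i-1}$ to obtain $e_i$. This finite change preserves the density bound and consistency with $\sigma$. Any completion of $\sigma\cup\bigcup_ie_i$ defeats every $M_i$.

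If coNP ⊆ NP/poly, a seeded sampler can guess and check a certificate for the label of any formula. The only classifier correct on its range is SAT itself. ∎

Lemma 6 also shows how far a sampler is from covering the problem.

**Corollary 8.** *Assume $\mathrm{coNP}\not\subseteq\mathrm{NP/poly}$, and let $L$ be NP-hard under logarithmic reductions. There is $\varepsilon>0$ such that every seeded sampler for $L$ misses more than $2^{m^\varepsilon}$ strings of length at most $m$, for infinitely many $m$.*

*Proof.* Take $\varepsilon$ from Lemma 6 for a reduction from SAT to $L$. Let $\sigma$ and $e$ give the true labels on the range and on its complement. The only completion of $\sigma\cup e$ is $L$, so $e$ must violate the density bound. ∎

### 3.3 The Logarithmic Bound Is Tight Relative to an Oracle

We now realize the example of Section 2 with very short witnesses.

**Theorem 9.** *Let $\alpha:\mathbb N\to\mathbb N_{>0}$ be nondecreasing, unbounded, and computable in polynomial time. Relative to some oracle, $\mathrm{NP}\ne\mathrm{coNP}$, and an NP-complete language has an efficient sampler $S$ with the following property. Every NP language has a reduction that works with every classifier correct on $R(S)$, and makes at most $\alpha(n)\log n$ nonadaptive queries to it for large $n$.*

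*Proof.* We may assume $\alpha(n)\le n$ for $n\ge1$. Put $\ell(m)=\lceil\log m\rceil\,\lceil\sqrt{\alpha(\lceil\log m\rceil)}\,\rceil$. Then $2^{\ell(m)}$ is superpolynomial, and for each $c$ we have $\ell(n^c)\le\alpha(n)\log n$ for large $n$.

*The oracle.* It encodes a set $A$ and a table $B$. Each oracle circuit $\varphi$ has an *address* $\pi(\varphi)\in\{0,1\}^{\ell(|\varphi|)}$, and
$$B(\varphi,j)=1\iff j=\pi(\varphi)\text{ and }\varphi\text{ is satisfiable relative to the oracle}.$$
We encode circuits so that $|\varphi|\ge2$ bounds both the number and the length of their queries. The query for $B(\varphi,j)$ is padded to length at least $|\varphi|^2$. A circuit of length $r$ thus reads entries of $B$ only for circuits of length at most $\sqrt r$. So $A$ and $\pi$ determine $B$ by induction on length.

*The sampler.* Let $L$ be satisfiability of oracle circuits, which is NP-complete relative to the oracle. Let $\chi_{\varphi,i}$ be the circuit that maps $j$ to $B(\varphi,j)\wedge j_i$. The sampler guesses $\varphi,i,j$. It outputs $(\chi_{\varphi,i},j_i)$ if $B(\varphi,j)=1$ and this instance has the requested length.

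To decide $\varphi$, query the classifier on all $\chi_{\varphi,i}$, assemble the answers into a string $j$, and return $B(\varphi,j)$. As in Section 2, this is correct. It uses $\ell(|\varphi|)$ queries, which gives the stated bound.

*Separating NP from coNP.* We keep the coNP language $U=\{1^n:A\cap\{0,1\}^n=\emptyset\}$ out of NP. Start with $A=\emptyset$ and arbitrary addresses. For each nondeterministic machine $N$, with time bound $n^c$, choose $n$ larger than all lengths used at earlier stages, with $\min\{2^n,2^{\ell(n)}\}>n^{3c}$. At this point $1^n\in U$. If $N$ rejects $1^n$, change nothing.

Otherwise, record the oracle answers on an accepting run. For every recorded answer $B(\psi,j)=1$, also record the answers used by a satisfying assignment of $\psi$, and continue recursively. A run of size $r\ge2$ produces at most $r^3$ records, by induction from $r+r(\sqrt r)^3\le r^3$. So there are at most $n^{3c}$ records.

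Add to $A$ an unrecorded string of length $n$. For each circuit $\psi$ with $|\psi|\ge n$ that appears in the records only with answer 0, move $\pi(\psi)$ to an address not recorded for $\psi$. All records remain true:

- The recorded answers of $A$ are unchanged, as are all entries of $B$ for circuits shorter than $n$.
- For the other circuits, every recorded zero lies away from the circuit's address.
- Every recorded one survives by induction on length. Its address is unchanged, and the answers used by its satisfying assignment are recorded.

Thus $N$ still accepts $1^n$, although now $1^n\notin U$. Later stages change only longer oracle strings, so the error persists. ∎

## 4 Related Work

Sanchis (1990) studied the generation of instances with known answers. Yehuda et al. (2020) brought this question to machine learning, and the certificate observation behind Definition 3.2 is theirs. Yu et al. (2026) develop a complexity theory of generators for software testing, in which polynomial-time generable languages likewise lie in NP.

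Certifiable labelings are the disjoint NP pairs of Even et al. (1984) and Grollmann and Selman (1988). The latter treated reductions that never leave the promise, known as smart reductions. The closest predecessor of Theorem 2 is the work of Hughes et al. (2015). Corollary 3 removes their length restriction without an additional hypothesis, and replaces constantly many nonadaptive queries by logarithmically many adaptive ones. An oracle with UP = NP ≠ coNP was already known (see Fortnow, 2003). Theorem 9 adds control over the number of queries.

Buhrman and Hitchcock (2008), building on Fortnow and Santhanam (2011), showed that sets of subexponential density are not NP-hard unless coNP ⊆ NP/poly, even with $n^{1-\varepsilon}$ queries. Theorem 7 allows fewer queries, but adds an arbitrary disjoint NP/poly pair to the known labels. Its use of minimax and of an insensitive position follows Drucker (2015). The additional ingredient is the comparison in Steps 3 and 4, which handles paths whose consistency cannot be certified.

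Feigenbaum and Fortnow (1993) and Bogdanov and Trevisan (2006) rule out nonadaptive reductions to solvers that are correct on average, unless the polynomial hierarchy collapses. Our classifiers are correct on the entire range, including instances of exponentially small probability.

## 5 Discussion

Perfect accuracy on generated data does not guarantee that a model can serve as an NP oracle, even when the algorithm using it may leave the generator's range in the ways considered here.

**Does combining generators help?** Not for these reductions. The single classifier of Theorem 2 is perfect, at all large lengths, on every efficient sampler for the language.

**Must a trained model be this weak?** No. We show that a weak classifier exists, and that the data cannot distinguish it from the true labeling. A guarantee for a particular model must use something more, such as its architecture or training procedure.

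**What remains open?** We do not settle the Even–Selman–Yacobi conjecture for unrestricted reductions. By Section 2 it implies NP ≠ UP, and by Theorem 9 a derivation from NP ≠ coNP cannot relativize. We also do not treat randomized reductions or noisy labels. Finally, Theorem 7 counts all queries, and we do not know whether those inside the range can be made free, as they are in Theorem 2.

## Appendix

### Proof of Lemma 5

We use two standard results about promise problems (Goldwasser and Sipser, 1986; Babai, 1985).

1. Given a nondeterministic circuit accepting a set $Y$, a number $t>0$, and $1^q$, there is a constant-round interactive proof that accepts when $|Y|\ge t$ and rejects when $|Y|\le(1-1/q)t$, with error at most $1/3$.
2. Every promise problem with a constant-round interactive proof, with private or public coins, has polynomial-size nondeterministic circuits.

*Threshold circuits.* Put $q=3p(n)$, which we may take to be an integer. We claim that for every $F$ of form (A) or (B), and every $i\in\{1,\dots,q\}$, some nondeterministic circuit $C_i$ accepts when $F(x)\ge i/q$ and rejects when $F(x)\le(i-1)/q$. Its size is at most a polynomial $p'(n)\ge q$ that depends only on $p$.

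For form (A), the two cases imply $|Y_x|\ge iT/q$ and $|Y_x|\le(1-1/q)\,iT/q$, respectively. The two standard results give the circuit.

For form (B), we use the guessing protocol of Goldreich, Micali and Wigderson (1991). The verifier privately chooses the source $P_x$ with probability $1/(1+\Lambda)$, and $P'$ otherwise. It sends a sample, and the prover guesses the source. The best success probability is
$$\frac{\sum_s\max\{P_x(s),\Lambda P'(s)\}}{1+\Lambda}=\frac{\Lambda+F(x)}{1+\Lambda}.$$
The two cases differ by at least $1/(q(1+\Lambda))$. Run polynomially many independent copies in parallel, and compare the fraction of correct guesses with the midpoint. Given the samples, the sources are independent, so guessing the likelier source in each copy is optimal. Hoeffding's inequality gives bounded error, and implementing the biased choice with fair coins adds only exponentially small error. The second standard result gives the circuit.

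In both forms, the number of accepting circuits lies between $\lfloor qF(x)\rfloor$ and $\lceil qF(x)\rceil$. Hence
$$\Bigl|F(x)-\frac1q\sum_{i=1}^qC_i(x)\Bigr|\le\frac1q.\tag{4}$$

*The distributions.* We claim that for infinitely many $n$ there are $D_0,D_1$ such that every nondeterministic circuit $C$ of size at most $p'(n)$ satisfies
$$\mathbb E_{D_0}C\le\mathbb E_{D_1}C+1/p'(n).\tag{5}$$

Suppose not. Consider the finite game in which one player chooses an unsatisfiable $x_0$ and a satisfiable $x_1$ of length $n$, the other chooses $C$, and the payoff is $C(x_0)-C(x_1)$. The expected payoff depends only on the marginals of $x_0$ and $x_1$. By the minimax theorem, for all large $n$ there is a distribution on circuits with $\mathbb E_C[C(x_0)-C(x_1)]>1/p'(n)$ for every such pair.

Some threshold therefore separates the values of $\mathbb E_C\,C(x)$ on unsatisfiable and satisfiable formulas, with margin more than $1/(2p'(n))$ on each side. By Hoeffding's inequality and a union bound, some list of $O(np'(n)^2)$ circuits approximates these values within $1/(2p'(n))$ on all $2^n$ inputs. A nondeterministic circuit can check that the fraction of accepting circuits in the list exceeds the threshold. This puts unsatisfiability in NP/poly, a contradiction.

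Combining (4) and (5) gives
$$\mathbb E_{D_0}F\le\mathbb E_{D_1}F+\frac2q+\frac1{p'(n)}\le\mathbb E_{D_1}F+\frac1{p(n)}.\qquad∎$$
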